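# THE IGNORANT MONOPOLIST'S VALUE OF INFORMATION: IS MONOTONICITY THE ONLY RESTRICTION?

Claude

*Autonomous unpublished manuscript*

Trefler (1993) showed that in three models of a monopolist learning her demand, the expected value of information is monotone in her action. I ask what else is true of it. Fix a discount factor, a box of actions, and a rich prior (with one product, any prior with infinite support), and let the reward vary freely. With Poisson or normal demand and actions bounded away from zero, every continuous, nonnegative, nondecreasing function is a uniform limit of values of information. This fails for every prior with finite support. With multinomial demand and a box starting at zero, the limits are exactly the continuous, convex, nondecreasing functions that vanish at zero. I derive the possible directions of experimentation and show that with several products experimentation need not be upward in each.

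## 1. INTRODUCTION

A monopolist who does not know her demand maximizes the sum of two terms: today's expected profit and the discounted value of what today's sales will teach her. The first term can be any function of her action. The second is produced by Bayes rule and by optimal behavior over an infinite future, so one expects it to have some structure. Trefler (1993) found one piece of structure that holds for every prior and every reward: the value of information is monotone in the action. I ask whether there is any other.

I use his three models. In the "reservation price" market a single customer visits each period and buys at most one of $k$ products, so demand is multinomial. In the "posted price" market the flow of customers responds to prices, so demand is Poisson. The third model has linear demand with normal errors. In each, the mean demand for product $i$ is $x_i\theta_i$, where $x_i$ is chosen and $\theta_i$ is unknown. The monotonicity theorem reads the same in all three, but the answers to my question differ.

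The main conclusion is that, for a rich prior, *monotonicity is the only restriction on the shape of the value of information in the posted price and normal models, while monotonicity and convexity are the only restrictions in the reservation price model*. These are statements about uniform limits, and the reward is unrestricted. A prior is rich if, for example, it has a density. In the first two models I also find the one inequality that links the value of information to current profit, and I show that the characterization fails when the prior has finite support.

Behind these results is a fact of separate interest. A monopolist with a rich prior can be given a reward under which she evaluates every plan almost exactly as does a monopolist with any other compactly supported prior. The two supports may be far apart.

A second contribution concerns the direction of experimentation. I find, up to ties and approximation, the actions that learning can make optimal for a given current profit function. It follows that Trefler's Theorem 4, according to which a multi-product monopolist experiments upward in every product, is incorrect for $k\ge 2$. It is correct for one product, and also when current profit is supermodular.

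Earlier work on the shape of the value of information along a family of experiments is local or concerns special problems. Radner and Stiglitz (1984), Chade and Schlee (2002), and De Lara and Gossner (2020) studied its behavior near zero information. Moscarini and Smith (2002) studied large samples with finitely many states and actions. Keppo, Moscarini, and Smith (2008) obtained the whole curve for normal signals with two states and two actions. Gilboa and Lehrer (1991) and Azrieli and Lehrer (2008) characterized the value of information as a function of all partitions or all experiments on a finite state space, and Whitmeyer (2024) asked what it reveals about the decision problem. Renou and Venel (2024) reduced comparisons in discounted problems to comparisons of mixtures of experiments, about which they note that little is known. Corollary 2 below ranks such mixtures in the three models. To my knowledge the set of possible shapes has not been determined for any of these models, with either a finite or an infinite horizon.

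The question is in the spirit of Sonnenschein (1972) and Boldrin and Montrucchio (1986). The proofs borrow three ideas: large penalties in remote events (Mirrlees 1999), approximation by large side bets (Crémer and McLean 1988; McAfee and Reny 1992), and learning from conclusive news (Keller, Rady, and Cripps 2005).

Section 2 describes the problem. Section 3 characterizes the value of information and Section 4 the direction of experimentation. Section 5 gives examples. The longer proofs are in the Appendix.

## 2. THE DECISION PROBLEM

At dates $t=0,1,\dots$ the monopolist chooses an action $x_t$ in a box $X=\prod_{i=1}^k[\underline x_i,\bar x_i]$, where $\underline x_i<\bar x_i$. She then observes an outcome $y_t\in Y$ with mass function or density $\nu(\cdot|x_t\theta)$. Inequalities between vectors, $\wedge$, and $\vee$ are taken by component. Distances are in the maximum norm, and $e_i$ is the $i$th unit vector. In each model $\Omega$ is the set of all parameter values for which the model makes sense.

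**DEFINITION.** *In the Poisson model, every $\underline x_i>0$, $\Omega=\mathbb R^k_+$, and the $y_i$ are independent Poisson variables with means $x_i\theta_i$. In the normal model, every $\underline x_i>0$, $\Omega=\mathbb R^k$, and the $y_i$ are independent normal variables with means $x_i\theta_i$ and unit variances. In the multinomial model, $\underline x=0$, $\Omega=\{\theta\ge0:\bar x\cdot\theta\le1\}$, product $i$ is sold with probability $x_i\theta_i$, and nothing is sold with probability $1-x\cdot\theta$.*

The prior $\mu$ is a probability measure on a compact set $\Theta\subset\Omega$. A reward is a bounded continuous function $r(x,y,\theta)$, and the discount factor $\delta\in(0,1)$ is fixed throughout. Only the mean of $r$ given $(x,\theta)$ matters. This mean is continuous, and I write it $r(x,\theta)$.

A plan chooses each action as a measurable function of past outcomes. Randomization is allowed but adds no value. Let $W_t$ be the expected reward of a plan at date $t$, and define
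$$u(x)=\int r(x,\theta)\,\mu(d\theta),\qquad V=\sup\sum_{t\ge0}\delta^tW_t,\qquad G(x)=\sup_{x_0=x}\ \sum_{t\ge1}\delta^{t-1}W_t .$$
The suprema are over plans. By standard dynamic programming (Trefler 1993, Lemma 1), $G(x)$ is the expected value function at the posterior. The *expected value of information* is therefore
$$I(x)=I(x;\mu,r)=G(x)-V .$$
The optimal actions at $\mu$ are the maximizers of $u+\delta I$, and
$$(1-\delta)V=\max_X\,(u+\delta I). \tag{1}$$
The nonlearning action $a^{NL}$ maximizes $u$.

In the Poisson and normal models information accumulates. Define $x\oplus z\in X$ by
$$(x\oplus z)_i=(x_i+z_i)\wedge\bar x_i\ \ \text{(Poisson)},\qquad (x\oplus z)_i=\sqrt{x_i^2+z_i^2}\wedge\bar x_i\ \ \text{(normal)}.$$
To *simulate* an outcome is to produce a variable with its distribution, for every $\theta\in\Omega$, by a randomization that does not depend on $\theta$. The first part of the next lemma is due to Trefler (1993, Theorems 1 and 2 and Corollary 1).

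**LEMMA 1.** *If $x'\le x$, an outcome of $x'$ can be simulated from an outcome of $x$, measurably in $(x,x')$. The function $I$ is continuous, nonnegative, and nondecreasing. In the Poisson and normal models an outcome of $x\oplus z$ can be simulated from outcomes of $x$ and $z$.*

PROOF. Let $c_i=x_i'/x_i$, with $0/0=0$. In the two count models keep each sale of product $i$ with probability $c_i$. In the normal model add independent normal noise of variance $1-c_i^2$ to $c_iy_i$. Hence $G$ is nondecreasing. Ignoring the first outcome gives $G\ge V$. Continuity holds because rewards are bounded and $\nu(\cdot|x\theta)$ is continuous in $x$ in total variation, uniformly on $\Theta$. For the last claim, add the two counts, or form $(x_iy_i+z_iy_i')/\sqrt{x_i^2+z_i^2}$, and then apply the first step. □

**DEFINITION.** *A prior is rich if every function that is real-analytic on a neighborhood of $\Omega$ and vanishes on the support of the prior vanishes on all of $\Omega$.*

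A prior is rich if its support has positive Lebesgue measure or contains a product of $k$ infinite sets. When $k=1$, a prior is rich if and only if its support is infinite.

## 3. THE SHAPE OF THE EXPECTED VALUE OF INFORMATION

Two priors with the same finite support are interchangeable, since their ratio can be absorbed into the reward (see Whitmeyer 2024, Section 4). The first theorem shows that in these models the support hardly matters either. Primes denote the objects of a second problem with the same $X$ and $\delta$.

**THEOREM 1 (All three models).** *Let $\mu$ be rich. Let $\mu'$ be any prior with compact support in $\Omega$, let $r'$ be a reward on that support, and let $\varepsilon>0$. There is a reward $r$ such that the problems $(\mu,r)$ and $(\mu',r')$ satisfy $u=u'$, $|I-I'|\le\varepsilon$ on $X$, and*
$$\sum_{t\ge0}\delta^t|W_t-W_t'|\le\varepsilon\quad\text{for every plan.}$$
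*In the Poisson and normal models $r$ can be chosen to depend on $(x,y)$ alone.*

Thus a monopolist who is sure that $\theta$ lies in $[1,1.01]$ can have almost the same incentives as one who believes that it is either $0$ or $100$. By the last sentence of the theorem, the Poisson and normal results below need no reward that depends on anything she does not observe.

I now ask which pairs $(u,I)$ can occur. Because the action is the monopolist's only instrument, some actions must serve to exploit what she learns. I place them near $\bar x$ and allow them to be unattractive at the prior.

**DEFINITION.** *A reward matches a function $f$ within $\varepsilon$ if $u\le f$ on $X$, with equality at every action farther than $\varepsilon$ from $\bar x$. A pair $(f,g)$ of continuous functions on $X$ is attainable if for every $\varepsilon>0$ some reward matches $f$ within $\varepsilon$ and has $|I-g|\le\varepsilon$ on $X$.*

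**THEOREM 2 (Poisson and Normal).** *Let $\mu$ be rich. A pair $(f,g)$ is attainable if and only if $g$ is nonnegative and nondecreasing and*
$$f(z)+\delta g(x\oplus z)\ \le\ \max_X\,(f+\delta g)+g(x)\qquad\text{for all }x,z\in X. \tag{2}$$
*For any prior and reward, $(u,I)$ itself satisfies (2).*

Inequality (2) says that the monopolist can always conduct an experiment in two installments. If $a$ is an optimal action, it gives $\delta[I(x\oplus a)-I(a)]\le I(x)$. Adding $x$ to the optimal experiment is worth at most $1/\delta$ times what $x$ is worth alone. The inequality places a floor under the level of $I$ but does not restrict its shape.

**COROLLARY 1 (Poisson and Normal).** *Let $\mu$ be rich. The uniform limits of the functions $I(\cdot;\mu,r)$ are exactly the continuous, nonnegative, nondecreasing functions on $X$. If $f$ and $g$ are continuous and $g$ is nondecreasing, then $(f,g+c)$ is attainable for every large constant $c$.*

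PROOF. Necessity is Lemma 1. Inequality (2) holds when $f=0$ and $g$ is nonnegative and nondecreasing. Adding $c$ to $g$ raises the right side of (2) by $c$ more than the left. □

The idea of Theorem 2 is simple. Consider a bet that wins a modest prize if $\theta=0$ and loses an enormous sum if $\theta$ is very large. When $\theta=0$, evidence against a very large $\theta$ accumulates quickly and predictably. The bet therefore turns from ruinous to safe as the total experiment crosses a threshold, and the size of the loss sets the threshold. A menu of such bets traces out any increasing function. Theorem 1 then moves the construction to the given prior.

In the reservation price market there are no remote parameter values, since purchase probabilities cannot exceed one. A further restriction survives.

**THEOREM 3 (Multinomial).** *Let $\mu$ be rich. The uniform limits of the functions $I(\cdot;\mu,r)$ are exactly the continuous, convex, nondecreasing functions $g$ on $X$ with $g(0)=0$.*

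Necessity is an instance of the familiar convexity of the value of an experiment in its likelihoods. The content of the theorem is that nothing else is true.

Suppose next that today's action is drawn from a lottery $\pi$ on $X$ and that the draw is observed. Its information is worth $\int I\,d\pi$. Corollary 1 and Theorem 3 immediately give the following.

**COROLLARY 2 (Random actions).** *Let $\mu$ be rich. Then $\int I\,d\pi\ge\int I\,d\pi'$ for all rewards if and only if $\pi$ dominates $\pi'$ in the first-order stochastic order (Poisson and normal) or in the increasing convex order (multinomial).*

The assumption on the prior cannot be dropped.

**THEOREM 4 (Poisson and Normal, finite support).** *Let $\mu$ have finite support and let $x_i'<x_i$ for every $i$. There is an $\eta>0$ such that $I(x';\mu,r)\le(1-\eta)I(x;\mu,r)$ for every reward $r$.*

In particular the constant function $1$ is not then a limit of values of information. So with one product, the characterization in Corollary 1 holds *if and only if* the prior has infinite support.

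## 4. DIRECTION OF EXPERIMENTATION

Given current profit, where can the desire to learn take the monopolist?

**THEOREM 5.** *(i) For any prior and reward, every optimal action $a$ satisfies $u(a)\ge u(z)$ for all $z\ge a$. In the multinomial model, moreover, $a$ maximizes $u(z)+p\cdot z$ for some vector $p\ge0$.*

*(ii) Let $\mu$ be rich, $f$ continuous, and $\varepsilon>0$. In the Poisson and normal models, suppose that $f(a)>f(z)$ for all $z\ge a$ with $z\ne a$. Then some reward matches $f$ within $\varepsilon$ and has all its optimal actions within $\varepsilon$ of $a$.*

*(iii) Let $\mu$, $f$, and $\varepsilon$ be as in (ii). In the multinomial model, suppose that $a$ is the unique maximizer of $f(z)+p\cdot z$ for some $p\ge0$. Then some reward has $u=f$ and has all its optimal actions within $\varepsilon$ of $a$.*

In the reservation price market, then, learning acts like a linear subsidy to the action. In the posted price market it can support any action that is strictly more profitable than every larger one.

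Theorem 4 of Trefler (1993) asserts that if $a^{NL}$ is unique, every optimal action satisfies $a\ge a^{NL}$. Its proof shows that no optimal action lies below $a^{NL}$ in the vector order. The two statements agree when $k=1$. Example 1 shows that the first is false when $k=2$. A standard argument (Topkis 1978) restores it under complementarity.

**COROLLARY 3.** *In all three models, if $u$ is supermodular and has a unique maximizer $a^{NL}$, then every optimal action satisfies $a\ge a^{NL}$.*

PROOF. Otherwise $u(a\vee a^{NL})-u(a)\ge u(a^{NL})-u(a\wedge a^{NL})>0$, contrary to Theorem 5(i). □

## 5. THE MONOPOLIST IN THE TWO MARKETS

*Example 1 (Two products).* Let $X=[1,3]^2$, or $[0,3]^2$ in the multinomial model. Let the prior be uniform on a square in the interior of $\Omega$, and let
$$f(x)=-(x_1+x_2-4)^2-(x_1-2)^2 .$$
The first term can be read as the cost of missing a common capacity. The unique maximizer of $f$ is $(2,2)$. The unique maximizer of $f(x)+x_1$ is $a=(5/2,3/2)$, which also implies that $f(a)>f(z)$ for every other $z\ge a$. By Theorem 5, in each of the three models there is a reward with unique nonlearning action $(2,2)$ and with all optimal actions as close as we please to $(5/2,3/2)$. If prices are $1/x_i$, as in Trefler's Examples 2 and 3, the learning monopolist cuts the first price and *raises* the second.

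*Example 2 (The markets compared).* Let $k=1$, let the prior be rich, and let $f$ be continuous, strictly decreasing, and strictly convex. In the reservation price market a monopolist with $u=f$ always chooses an endpoint of $X$, because $f(z)+pz$ is strictly convex. In the posted price market, rewards that match $f$ arbitrarily closely can lead her arbitrarily close to any point of $X$.

*Example 3 (Risky experiments).* In the reservation price market a lottery over actions is always worth at least as much information as its mean. In the posted price market, consider a lottery that gives $\bar x$ with probability $1-\eta$ and $\underline x$ with probability $\eta$. Compare it with a sure interior action $x$. If the prior has finite support and $\eta$ is small, Theorem 4 shows that the lottery is at least as valuable for every reward. If the prior is rich, Corollary 2 shows that however small $\eta>0$ is, some reward makes the sure action strictly more valuable.

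## 6. CONCLUSIONS

I asked what can be said about the monopolist's value of information without knowing her reward. For rich priors and up to uniform approximation, it is an arbitrary nonnegative increasing function in the posted price and normal models. In the reservation price model it is an arbitrary increasing convex function starting from zero. Any stronger prediction that survives such approximation, such as diminishing returns to experimentation or upward experimentation in every product, must come from assumptions on the reward or on the prior.

The rewards I construct can be very large relative to the value of information, and they need not take the form of revenue less a convex cost. I have not determined which shapes remain when the stakes are bounded, or exactly which remain for a given finite support.

## APPENDIX

Write $E_\theta$ and $P_\theta$ for expectation and probability under a plan when the parameter is $\theta$. Write $D_\theta$ for the unit mass at $\theta$.

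PROOF OF THEOREM 1. *Step 1.* Let $\nu_t(\cdot|\theta)$ be the joint density of $t$ independent outcomes of the action $\bar x$, with $\nu_0=1$. Densities are relative to counting or Lebesgue measure. For a finite signed measure $\sigma$ with compact support in $\Omega$, put
$$\|\sigma\|=\sum_{t\ge0}\delta^t\int_{Y^t}\Big|\int\nu_t(y|\theta)\,\sigma(d\theta)\Big|\,dy .$$
I claim that for each such $\sigma$ there are continuous functions $h$ on $\Theta$ with $\|h\mu-\sigma\|$ arbitrarily small.

The seminorm is an $L^1$ norm on the disjoint union of the spaces $Y^t$. If the claim failed, the Hahn–Banach theorem would give measurable functions $c_t:Y^t\to[-1,1]$ such that
$$F(\theta)=\sum_{t\ge0}\delta^t\int_{Y^t}c_t(y)\,\nu_t(y|\theta)\,dy$$
satisfies $\int Fh\,d\mu=0$ for every continuous $h$, while $\int F\,d\sigma\neq0$.

The formula for $\nu(y|\bar x\theta)$ is entire in $\theta\in\mathbb C^k$, and on compact sets it is dominated by an integrable function of $y$. So each integral in $F$ is entire. The $t$th integral is bounded in modulus by $M(\theta)^t$, where $M(\theta)=\int|\nu(y|\bar x\theta)|\,dy$. In the Poisson, normal, and multinomial models respectively, $M(\theta)$ equals
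$$\exp\sum_i\bar x_i(|\theta_i|-\operatorname{Re}\theta_i),\qquad \exp\sum_i\tfrac12(\bar x_i\operatorname{Im}\theta_i)^2,\qquad \sum_i\bar x_i|\theta_i|+|1-\bar x\cdot\theta| .$$
In each case $M$ is continuous and equals $1$ on $\Omega$. The series for $F$ therefore converges locally uniformly on the open set $\{M<1/\delta\}\supset\Omega$, and $F$ is analytic there. Since $F$ is continuous and annihilates every $h\mu$, it vanishes on the support of $\mu$. By richness it vanishes on $\Omega$. This contradicts $\int F\,d\sigma\ne0$.

*Step 2.* Fix $\omega>0$. By uniform continuity there are a partition of unity $\beta_1,\dots,\beta_J$ on $X$ and actions $x^j$ such that $r'(x,\theta)$ is uniformly within $\omega$ of $\sum_j\beta_j(x)r'(x^j,\theta)$. Put $\sigma_j=r'(x^j,\cdot)\mu'$. Choose $h_j$ with $\|h_j\mu-\sigma_j\|\le\omega/J$, and let $r(x,\theta)=\sum_j\beta_j(x)h_j(\theta)$.

By Lemma 1, applied one date at a time, the first $t$ outcomes of any plan can be simulated from $t$ outcomes of $\bar x$. Hence
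$$E_\theta\,\beta_j(x_t)=\int_{Y^t} c_{jt}(y)\,\nu_t(y|\theta)\,dy\qquad\text{for all }\theta\in\Omega,$$
for some measurable $c_{jt}$ with values in $[0,1]$. Integrate this against $h_j\mu-\sigma_j$ and sum over $j$ and $t$. For every plan,
$$\sum_t\delta^t|W_t-W_t'|\le\omega+\omega/(1-\delta). \tag{3}$$

*Step 3 (Poisson and normal only).* Fix $x\in X$. The functions $\theta\mapsto\int\psi(y)\nu(y|x\theta)\,dy$, with $\psi$ bounded and continuous, are dense in the continuous functions on $\Theta$. Indeed, a signed measure $\sigma$ that annihilates them has $\int\nu(y|x\theta)\,\sigma(d\theta)=0$ for all $y$. Since every $x_i>0$, all moments of $e^{-x\cdot\theta}\sigma(d\theta)$ then vanish in the Poisson model. In the normal model, differentiation at $y=0$ gives the same for $e^{-\sum_i x_i^2\theta_i^2/2}\sigma(d\theta)$. So $\sigma=0$.

Choose $\psi_x$ whose mean is uniformly less than $\omega$ from $r(x,\cdot)$. By continuity the same $\psi_x$ works at nearby actions. A partition of unity now yields a bounded continuous function of $(x,y)$ whose mean is within $\omega$ of $r$ on $X\times\Theta$. Replacing $r$ by this function adds at most $\omega/(1-\delta)$ to the bound in (3).

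*Step 4.* The term $t=0$ shows that $|u-u'|\le3\omega/(1-\delta)$. Add the continuous function $u'(x)-u(x)$ to the reward. Now $u=u'$, and the left side of (3) is at most $\omega'=6\omega/(1-\delta)^2$. It follows that $|V-V'|\le\omega'$ and $|G-G'|\le\omega'/\delta$. Take $\omega$ small. □

In the proofs of Theorems 2, 3, and 5, I construct an auxiliary problem $(\mu',r')$ and then apply Theorem 1. I specify the problem by signed measures $\rho_x$ on a finite subset of $\Omega$, continuous in $x$. The prior $\mu'$ is uniform on that subset and $r'(x,\theta)=\rho_x(\{\theta\})/\mu'(\{\theta\})$. Thus
$$u'(x)=\rho_x(\Omega),\qquad W_t'=\sum_\theta E_\theta\big[\rho_{x_t}(\{\theta\})\big].$$
It suffices to consider plans that do not randomize. By *bumps* I mean continuous functions $\beta_j:X\to[0,1]$ with disjoint supports, each equal to $1$ at some action $d_j$.

PROOF OF THEOREM 2 (*Poisson and Normal*). *Necessity.* Consider a plan that takes $x$ and then $z$, simulates an outcome of $x\oplus z$ from the two outcomes, and continues as if it had begun with $x\oplus z$. This shows that $G(x)\ge u(z)+\delta G(x\oplus z)$. Substituting $G=V+I$ and using (1) gives (2) for $(u,I)$.

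If $(f,g)$ is attainable, then $g$ is nonnegative and nondecreasing by Lemma 1. Fix $z\neq\bar x$. For small $\varepsilon$ we have $u(z)=f(z)$ and $u\le f$, so (2) passes to the limit. It extends to $z=\bar x$ by continuity.

*Sufficiency.* In the normal model relabel each action by $(x_1^2,\dots,x_k^2)$. Then $y_i$ has mean $\sqrt{x_i}\,\theta_i$, and in both models $x\oplus z=(x+z)\wedge\bar x$. Put $v=\max(f+\delta g)/(1-\delta)$ and $\Gamma=v+g$. Then $v=\max(f+\delta\Gamma)$, and (2) becomes
$$f(z)\le\Gamma(x)-\delta\Gamma(x\oplus z)\qquad\text{for all }x,z\in X. \tag{4}$$

*Step 1: the auxiliary problem.* Fix $\omega>0$. Choose $\gamma\in(0,\min_i\underline x_i)$ so that $f$ and $g$ each vary by at most $\omega$ over distances at most $\gamma$. Take $\gamma$ small enough that every action within $\gamma$ of $\bar x$ is within $\varepsilon$ of it in the original labels. Choose a finite set $Z\subset X$, containing $\bar x$, such that each $x\in X$ is within $\gamma$ of some $z(x)\in Z$ with $z(x)\le x$. Choose bumps $\beta_z$, $z\in Z$, whose supports lie within $\gamma$ of $\bar x$ and do not contain $\bar x$. Put
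$$c_z=\Gamma(z)-\delta\Gamma(\bar x)-f(\bar x),\qquad C=\max_{z\in Z}c_z .$$
By (4), $c_z\ge0$.

Let $\lambda>0$ be chosen later. In the Poisson model put $\Lambda=\lambda$ and $\zeta_i=D_{\lambda e_i}$. In the normal model put $\Lambda=\lambda^2/2$ and $\zeta_i=(D_{\lambda e_i}+D_{-\lambda e_i})/2$. Define
$$\kappa_z=\sum_ie^{\Lambda(z_i-\gamma)}\zeta_i,\qquad \rho_x=f(x)D_0+\sum_{z\in Z}\beta_z(x)\,(c_zD_0-C\kappa_z).$$
Since $\kappa_z(\Omega)\ge1$, we have $u'\le f$, with equality off the supports of the bumps.

Let $S_t=\sum_{s<t}x_s$. In the normal model let $\xi_{ti}=\sum_{s<t}\sqrt{x_{si}}\,y_{si}$. Put
$$L_{zt}=\sum_ie^{\Lambda(z_i-\gamma-S_{ti})}R_{ti},$$
where $R_{ti}=1$ in the Poisson model and $R_{ti}=\cosh(\lambda\xi_{ti})$ in the normal model. For any bounded function $b\ge0$ of the outcomes before date $t$,
$$\int E_\theta[b]\,\kappa_z(d\theta)\ \ge\ E_0[b\,L_{zt}]. \tag{5}$$
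In the normal model (5) is an equality, because the likelihood ratio of $\pm\lambda e_i$ to $0$ is $\exp(\pm\lambda\xi_{ti}-\lambda^2S_{ti}/2)$. In the Poisson model no sale ever occurs under $P_0$, and the history without sales has probability $e^{-\lambda S_{ti}}$ under $P_{\lambda e_i}$. So (5) holds, with equality if $b$ vanishes on all histories with a sale.

*Step 2: an upper bound on $G'$.* Take any plan with $x_0=x$. For $t\ge1$ let $\hat S_t=S_t\wedge\bar x\in X$, so that $\hat S_1=x$ and $\hat S_{t+1}=\hat S_t\oplus x_t$. By (5), $W_t'\le E_0[w_t]$, where
$$w_t=f(x_t)+\sum_z\beta_z(x_t)\,(c_z-CL_{zt}).$$
I claim that on every history
$$w_t\le\Gamma(\hat S_t)-\delta\Gamma(\hat S_{t+1})+2\omega . \tag{6}$$
If the sum in $w_t$ is not positive, this follows from (4). Otherwise $x_t$ lies in the support of exactly one $\beta_z$, and $L_{zt}<1$. Since $R_{ti}\ge1$, this forces $z_i-\gamma<S_{ti}$ for every $i$. So $z$ is within $\gamma$ of $z\wedge\hat S_t$, and $\Gamma(z)\le\Gamma(\hat S_t)+\omega$. Therefore
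$$w_t\le f(\bar x)+\omega+c_z\le\Gamma(\hat S_t)-\delta\Gamma(\bar x)+2\omega .$$
This gives (6), because $\Gamma(\hat S_{t+1})\le\Gamma(\bar x)$. Multiplying (6) by $\delta^{t-1}$ and summing yields
$$G'(x)\le\Gamma(x)+2\omega/(1-\delta).$$

*Step 3: a lower bound on $G'$.* In the Poisson model let $A_t$ be the event that no sale occurs before $t$, so that $P_0(A_t)=1$. In the normal model let $A_t$ be the event that $|\xi_{ti}|\le K\sqrt t$ for all $i$. Under $P_0$ and any plan, $\xi_{ti}$ is a martingale with $E_0\xi_{ti}^2\le t\bar x_i$. By Chebyshev's inequality we can fix $K$ so that $C\,(1-P_0(A_t))\le\omega$ for all $t\ge1$ and all plans.

Put $z_1=z(x)$, and $z_t=\bar x$ for $t\ge2$. Consider the plan that takes $x$ at date $0$ and, at each date $t\ge1$, takes $d_{z_t}$ on $A_t$ and $\bar x$ otherwise. Then $S_1\ge z_1$. For $t\ge2$,
$$S_{ti}\ge\underline x_i+(\bar x_i-\gamma)+(t-2)\underline x_i\ge\bar x_i+(t-2)\gamma .$$
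So $S_{ti}-z_{ti}+\gamma\ge\gamma t/2$ for all $t\ge1$. On $A_t$ it follows that $L_{z_tt}\le ke^{-\lambda\gamma/2}$ in the Poisson model. In the normal model, for $\lambda\ge4K/\gamma$,
$$L_{z_tt}\le k\exp\big(-\lambda^2\gamma t/4+\lambda K\sqrt t\big)\le k\exp\big(-\lambda(\lambda\gamma/4-K)\big).$$
Fix $\lambda$ so large that $CL_{z_tt}\le\omega$ on $A_t$. This choice does not depend on $x$ or $t$.

The plan uses a bump only on $A_t$, so (5) applies with equality. Hence
$$W_t'=E_0\big[f(x_t)+1_{A_t}(c_{z_t}-CL_{z_tt})\big]\ \ge\ f(\bar x)+c_{z_t}-3\omega=\Gamma(z_t)-\delta\Gamma(\bar x)-3\omega .$$
Summing gives
$$G'(x)\ge\Gamma(z_1)-3\omega/(1-\delta)\ge\Gamma(x)-4\omega/(1-\delta).$$

*Step 4.* We have $V'=\max(u'+\delta G')$. Recall that $u'\le f$, with equality at $\bar x$ and at all actions farther than $\gamma$ from $\bar x$. Steps 2 and 3 therefore give $|V'-v|\le6\omega/(1-\delta)$, and hence $|I'-g|\le10\omega/(1-\delta)$. Take $\omega$ small and apply Theorem 1, which leaves $u'$ unchanged. □

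PROOF OF THEOREM 3 (*Multinomial*). *Necessity.* Fix a continuation plan for each of the $k+1$ outcomes of date $0$. The resulting payoff is affine in $x_0$, because the outcome probabilities are, and its slope is bounded independently of the plans. So $G$ is convex and Lipschitz. The action $0$ has a certain outcome, so $I(0)=0$. Monotonicity is Lemma 1. Convexity, monotonicity, continuity, and the value at $0$ survive uniform limits.

*Sufficiency.* The function $g$ is the supremum of its supporting affine functions at interior points, and these have nonnegative slopes. By compactness, finitely many of them approximate $g$ uniformly. So we may assume that $g=\max_{0\le j\le J}\ell_j$, where each $\ell_j$ is affine with slope $p_j\ge0$ and $\ell_0=0$.

Let $\theta^i=e_i/\bar x_i\in\Omega$. Take bumps $\beta_0,\dots,\beta_J$ with each $d_j$ within $\gamma$ of $\bar x$, and put
$$\sigma_j=\ell_j(\bar x)D_0-\sum_ip_{ji}\,\bar x_i\,D_{\theta^i},\qquad \rho_x=\sum_j\beta_j(x)\sigma_j .$$
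Let $x_0=x$. The probability of no sale at date $0$ is $1$ under the parameter $0$ and $1-x_i/\bar x_i$ under $\theta^i$. These weights give $\sigma_j$ the value
$$\ell_j(\bar x)-p_j\cdot(\bar x-x)=\ell_j(x).$$
After a sale the parameter $0$ has weight zero, so no $\sigma_j$ has positive value. Hence $W_1'\le g(x)$. Equality holds for the plan that takes $d_0$ after a sale and otherwise takes a $d_j$ with $\ell_j(x)=g(x)$.

For $t\ge2$, dropping the negative parts of the $\sigma_j$ gives $W_t'\le g(\bar x)$. Choose $j^*$ with $\ell_{j^*}(\bar x)=g(\bar x)$. Continue the plan just described by taking $d_{j^*}$ forever if there is no sale at date $1$, and $d_0$ forever otherwise. Under $\theta^i$ the probability of no sale at date $1$ is at most $\gamma/\bar x_i$. So $W_t'\ge g(\bar x)-\gamma\sum_ip_{j^*i}$ for $t\ge2$.

Thus $G'(x)$ converges uniformly to $g(x)+\delta g(\bar x)/(1-\delta)$ as $\gamma\to0$. Since $I'(x)=G'(x)-G'(0)$, it follows that $I'\to g$ uniformly. Apply Theorem 1. □

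PROOF OF THEOREM 4 (*Finite support*). Let $\Theta_0$ be the support of $\mu$. Write $\nu_x^\theta$ for the distribution of the outcome of $x$. The kernel $K$ of Lemma 1 satisfies $K\nu_x^\theta=\nu_{x'}^\theta$. It also satisfies $K(\cdot|y)\ge b(y)Q$ for a probability measure $Q$ and a positive continuous function $b$. In the Poisson model take $Q=D_0$. In the normal model take $Q$ uniform on the unit cube.

I next construct a nonnegative kernel $K'$ with $K'\nu_x^\theta=\nu_{x'}^\theta$ for $\theta\in\Theta_0$, whose total mass $n(y)$ is bounded and tends to $0$ as $|y|\to\infty$. I use the following fact (Richter 1957): the integral of an integrable $\mathbb R^d$-valued function against a positive measure is a nonnegative combination of finitely many of its values.

In the Poisson model use multi-index notation, and apply this fact to the power series of $e^{(x-x')\cdot\theta}$. It gives $e^{(x-x')\cdot\theta}=\sum_j\alpha_j\theta^j$ on $\Theta_0$, a finite sum with $\alpha_j\ge0$. Then
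$$\nu(m|x'\theta)=\sum_jK'(m|m+j)\,\nu(m+j|x\theta),\qquad K'(m|m+j)=\alpha_j\frac{(x')^m\,(m+j)!}{x^{m+j}\,m!},$$
and $K'$ is zero elsewhere. The mass $n(y)$ is at most a polynomial in $y$ times $\prod_i(x_i'/x_i)^{y_i}$.

In the normal model replace the outcome by $\xi=(x_iy_i)_i$, and put $s_i=x_i^2$ and $s'_i=(x'_i)^2$. The density of $\xi$ is $\varphi_s(\xi)\exp(\xi\cdot\theta-\sum_is_i\theta_i^2/2)$, where $\varphi_s$ is the centered normal density with variances $s_i$. On $\Theta_0$,
$$\exp\sum_i\tfrac12(s_i-s_i')\theta_i^2=\int e^{\zeta\cdot\theta}\varphi_{s-s'}(\zeta)\,d\zeta=\sum_j\alpha_je^{\zeta^j\cdot\theta},$$
again a finite sum with $\alpha_j\ge0$. So we may take
$$K'(\cdot|\xi)=\sum_j\alpha_j\frac{\varphi_{s'}(\xi-\zeta^j)}{\varphi_s(\xi)}\,D_{\xi-\zeta^j}.$$
Its mass is continuous and vanishes at infinity, because every $s'_i<s_i$.

In both models put $K''=(1-\tau)(K-bQ)+\tau K'\ge0$. Its mass is $n''(y)=(1-\tau)(1-b(y))+\tau n(y)$. Outside a compact set we have $n\le1/2$, and so $n''\le1-\tau/2$. On that compact set $b$ is bounded away from zero. Hence for small $\tau>0$ there is an $\eta\in(0,1)$ with $n''\le1-\eta$ everywhere. Then
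$$\hat K=\frac{K''}{1-\eta}+\Big(1-\frac{n''}{1-\eta}\Big)Q$$
is a Markov kernel. For $\theta\in\Theta_0$, the probability measures $\nu_{x'}^\theta$ and $(1-\eta)\hat K\nu_x^\theta+\eta Q$ differ by a multiple of $Q$, so they are equal.

An outcome of $x'$ can therefore be generated by drawing from $Q$ with probability $\eta$ and applying $\hat K$ to an outcome of $x$ otherwise. Any continuation plan is worth at most $V$ in the first case and at most $G(x)$ in the second. Thus $G(x')\le\eta V+(1-\eta)G(x)$. □

PROOF OF THEOREM 5. (i) If $z\ge a$, then $I(z)\ge I(a)$, so optimality of $a$ gives $u(a)\ge u(z)$. In the multinomial model $I$ is convex, nondecreasing, and Lipschitz for every prior, by the proof of Theorem 3. A limit of subgradients at interior points is a subgradient $p'\ge0$ at $a$. For all $z$,
$$u(z)+\delta p'\cdot(z-a)\le u(z)+\delta[I(z)-I(a)]\le u(a).$$
Take $p=\delta p'$.

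(ii) For $\tau>0$ let
$$\psi(x)=\max\Big\{0,\ 1-\sum_i(a_i-x_i)^+/\tau\Big\}.$$
Take $B$ with $\delta B>\max f-\min f$. By Corollary 1, $(f,g)$ is attainable for $g=c+B\psi$ and some constant $c$. Comparison with $a$ shows that every maximizer of $f+\delta g$ lies in the compact set
$$\Big\{x:\ \sum_i(a_i-x_i)^+\le\tau,\ \ f(x)\ge f(a)\Big\}.$$
These sets decrease to $\{a\}$ as $\tau\downarrow0$. Fix $\tau$ so that the set lies within $\varepsilon/2$ of $a$.

Now take a sequence of rewards that attains $(f,g)$. Along it, $\max(u+\delta I)\to\max(f+\delta g)$, and $u+\delta I\le f+\delta g+o(1)$ uniformly. So every limit point of optimal actions maximizes $f+\delta g$. All optimal actions eventually lie within $\varepsilon$ of $a$.

(iii) If $p=0$, take $r=f$. Otherwise choose $\alpha>0$ with $\theta^*=\alpha p\in\Omega$, and put
$$\phi=f(a)+p\cdot a,\qquad m=\phi+\frac{1-\delta}{\delta\alpha}.$$
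Take a bump $\beta$ with $\beta(a)=0$. Since $m>\phi\ge\max f$, there is a $c>0$ with $\max(f+c\beta)=m$. Let
$$\rho_x=f(x)D_{\theta^*}+c\beta(x)(D_{\theta^*}-D_0).$$
Then $u'=f$.

For a given plan, let $x_t^\circ$ be the action at date $t$ if there has been no sale. Let $w_t$ be the probability of that history under $\theta^*$, so that $w_0=1$ and $w_{t+1}=w_t(1-\alpha p\cdot x_t^\circ)$. Under the parameter $0$ that history is certain. Put $U_t=m/(1-\delta)-w_t/(\delta\alpha)$. Then
$$W_t'\ \le\ w_tf(x_t^\circ)+(1-w_t)m\ \le\ w_t(\phi-p\cdot x_t^\circ)+(1-w_t)m=U_t-\delta U_{t+1}.$$
Both inequalities are equalities for $t\ge1$ if the plan takes $a$ until the first sale and a maximizer of $f+c\beta$ thereafter. Summing gives $G'(x)=U_1$, where $w_1=1-\alpha p\cdot x$. Hence
$$I'(x)=G'(x)-G'(0)=p\cdot x/\delta .$$
By Theorem 1 there are rewards with $u=f$ for which $u+\delta I$ is uniformly as close as we please to $f(x)+p\cdot x$. The unique maximizer of this function is $a$. □
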